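# Saturated Is Not Safe: Exponential Drift Amplification in Federated Layer Freezing

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive freezing methods such as GMFL stop training a layer once its aggregated update is small. We ask whether this is harmless in the ideal case, where layers are frozen only after the aggregated update has reached zero. We study FedAvg with exact gradients, full participation and $k$ local steps, on strongly convex quadratic clients with condition number at most $\kappa$.

For $k=1$, such freezing is harmless. For every $k\ge2$, every $\kappa>1$ and every step size up to the inverse smoothness constant, **the worst-case error grows exponentially with the number of mask refreshes**, even with two clients. With exact local minimization, the exponent per refresh is $\Theta(e^{-\pi^2/\log\kappa})$ as $\kappa\to1$ and $\frac12\log\kappa+O(1)$ as $\kappa\to\infty$. For general $k$ and $\kappa\le2$, we determine its logarithm up to constant factors when it is small. GMFL's own magnitude rule selects the harmful masks, given long periods and some added flat coordinates. A server-side offset, costing one extra round per refresh, removes the growth.

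## 1 Introduction

Communication is a main cost of federated fine-tuning, and freezing parameters is a simple way to reduce it. GMFL (Anonymous) periodically ranks the LoRA matrices by the size of their aggregated update and freezes an increasing fraction of them. It regards a matrix that has stopped moving at the server as saturated. Its analysis also suggests that freezing reduces the effect of client heterogeneity.

An obvious risk is that a layer is frozen too early. We remove that risk by letting training converge completely before each refresh of the mask. Every layer then has update exactly zero when it is frozen. *How much error can such perfectly timed freezing cause?*

It can cause exponentially much. A zero aggregated update is an average of nonzero local movements. Freezing removes those movements, which changes the drift of the remaining layers. These layers settle at new values and are frozen in turn.

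Our contributions, all for exact gradients and full participation, are the following:

- We prove exponential worst-case growth for two quadratic clients, for every $\kappa>1$ and every $k\ge2$ (Theorem 1).
- We give upper bounds on the growth (Theorem 2). For quadratic clients with exact local minimization, they determine the exponent in both limits of $\kappa$, including the constant $\pi^2$ (Theorem 3).
- We show that GMFL's ranking rule produces these runs for finite $k$ and long periods, after adding coordinates that all clients share (Theorem 4).
- We give a correction whose error bound is independent of the number of refreshes, for all smooth strongly convex clients (Theorem 5).

## 2 Related Work

### 2.1 Freezing in Federated Learning

FreezeOut (Brock et al., 2017) freezes layers progressively in centralized training. In federated training, Chen et al. (2021) observe that parameters may stabilize only temporarily. FedPart (H. Wang et al., 2024) bounds stationarity under partial network updates. FedFrozen (Du et al., 2026) analyzes a single freezing event in linear attention. Kazantsev et al. (2026) analyze a centralized staged method, assuming a bound on the gradient mismatch between each stage and the final model.

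The GMFL theorem assumes uniformly bounded gradients, uniformly bounded heterogeneity and alignment between mask and gradient. Quadratic clients with different Hessians violate the uniform bounds, so our results do not contradict it. We bound heterogeneity only at the optimum and determine how far repeated freezing can move the model.

### 2.2 Fixed Points of FedAvg

With several local steps, FedAvg (McMahan et al., 2017) has a biased fixed point (Pathak and Wainwright, 2020). On quadratics it minimizes a surrogate loss (Charles and Konečný, 2021), and we use their description of local training as a spectral filter. The closest result is that of M. Wang (2026), who finds the exact worst-case bias per unit of gradient heterogeneity at the optimum. It corresponds to zero refreshes in our setting, where scalar clients are extremal. To our knowledge, the growth of the bias across refreshes has not been studied.

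Our tools are classical. The lower bound uses Wiener–Hopf factorization (Böttcher and Silbermann, 2006). The upper bounds use the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970; Angelos et al., 1992), which also governs perturbations of Cholesky factors (Edelman and Mascarenhas, 1995). The correction is a control variate in the spirit of SVRG (Johnson and Zhang, 2013) and SCAFFOLD (Karimireddy et al., 2020).

## 3 Motivation and Challenge

**Motivation.** Take $K>0$ and two equally weighted clients,
$$F_1=x^2+(y-Kx)^2,\qquad F_2=(x-1)^2+y^2,$$
which minimize their losses exactly in each round. FedAvg stops at $(1/2,0)$. Now freeze the saturated coordinate $x$. The clients return $y=K/2$ and $y=0$, so the server moves to $y=K/4$. The global minimizer has $y=K/(4+K^2)\le1/4$.

**Challenge.** Three difficulties separate this example from a general answer.

1) The same clients, with the same weights, must cause harm at every stage.

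2) When all Hessians are close to each other, their differences cancel to first order in the average.

3) GMFL chooses its own masks, so a harmful order must agree with the update magnitudes.

## 4 Proposed Method

### 4.1 Problem Formulation

Let $F=\sum_ip_iF_i$, with positive weights summing to one. Each $F_i$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu>1$. Let $\theta^*$ minimize $F$, and put
$$\zeta_*=\max_i\|\nabla F_i(\theta^*)\|,\qquad c=\frac{L+\mu}2,\qquad \delta=\frac{\kappa-1}{\kappa+1}.$$

Let $M_S$ be the mask of a set $S$ of active coordinates. In one round, each client starts from $\theta$ and takes $k$ steps
$$z\leftarrow z-\eta M_S\nabla F_i(z),\qquad 0<\eta\le1/L.$$
The weighted average of the results is $\mathcal T_S(\theta)$. We write $k=\infty$ for exact minimization over the active coordinates. With the frozen coordinates fixed, $\mathcal T_S$ is a contraction with factor $q=(1-\eta\mu)^k$.

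Every $E$ rounds, GMFL freezes the blocks whose last aggregated update has the smallest $\ell_1$ norm. Frozen blocks have update zero, so the masks are nested as long as the frozen fraction increases.

**Saturated runs.** Fix a chain $S_0\supset S_1\supset\dots\supset S_m\neq\emptyset$, where $S_0$ contains all coordinates. Let $\theta^{(0)}$ be the fixed point of $\mathcal T_{S_0}$. Let $\theta^{(j)}$ be the fixed point of $\mathcal T_{S_j}$ that agrees with $\theta^{(j-1)}$ outside $S_j$. Define the *amplification* and its *exponent* by
$$\mathcal A_m=\sup\frac{\mu\|\theta^{(m)}-\theta^*\|}{\zeta_*},\qquad \lambda=\limsup_{m\to\infty}\frac{\log\mathcal A_m}m.$$
The supremum is over all dimensions, chains and quadratic populations with $\zeta_*>0$. For $k=1$, every $\theta^{(j)}$ equals $\theta^*$.

**Effective heterogeneity.** For $2\le k<\infty$, let $Z\sim\mathrm{Bin}(k,\eta c)$ and set
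$$\epsilon=\Pr[Z\ge2\mid Z\ge1],\qquad \sigma=\delta\sqrt\epsilon.$$
For $k=\infty$, set $\epsilon=1$. Up to absolute constants, $\epsilon$ equals $\min\{1,(k-1)\eta L\}$ (Appendix A).

### 4.2 The Design of the Offset

The server keeps a vector $o$, initially zero. Each round sets $\theta_{t+1}=\theta_t+u_t$, where
$$u_t=\mathcal T_S(\theta_t)-\theta_t+o.$$

In a refresh round, the server first computes this update under the old mask and calls it $u$. It chooses $S'\subset S$ by any rule. It then runs one extra round from the same $\theta_t$ under the new mask, and sets
$$o\leftarrow M_{S'}u-\big(\mathcal T_{S'}(\theta_t)-\theta_t\big),\qquad u_t=M_{S'}u.$$
A refresh therefore leaves the update of the remaining blocks unchanged. Clients keep no state, and they train and send only active blocks. For $k=1$ the offset is always zero.

## 5 Theoretical Analysis

**Theorem 1 (Exponential Amplification).** *Let $2\le k\le\infty$ and $s=\min\{\sigma,1/4\}$. There is $\gamma\ge\coth(\pi/s)>1$ such that, for every $m$,*
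$$\mathcal A_m\ge\frac{2}{\kappa-1}\sqrt{\gamma^{2m+2}-1}.$$
*This holds even when the supremum is restricted to two clients of equal weight. In particular, $\lambda\ge2e^{-2\pi/s}$.*

The proof is in Appendix B.

Neither a small fixed step size nor nearly equal Hessians eliminate the growth. They do delay it, as the next result shows.

**Theorem 2 (Upper Bounds).** *Let $\Gamma=(\kappa+1)/(2\sqrt\kappa)$.*

*(a) For all smooth strongly convex clients as in Section 4.1, and all $k$,*
$$\|\theta^{(m)}-\theta^*\|\le\frac{\zeta_*}{\mu}\sum_{j=0}^m\Gamma^j.$$

*(b) For quadratic clients with $\kappa\le2$ and $2\le k\le\infty$, there is an integer $n_0\ge\frac14\,2^{1/(8\sigma)}$ such that $\mathcal A_m\le2^{\lceil m/n_0\rceil+1}-1$. In particular, $\lambda\le3\cdot2^{-1/(8\sigma)}$.*

The proof is in Appendix C.

Without freezing, the error is at most $\zeta_*/\mu$. For quadratic clients with $\kappa\le2$, it stays below $3\zeta_*/\mu$ for $n_0$ refreshes. In that range, Theorems 1 and 2 together give
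$$\lambda=e^{-\Theta(1/\sigma)}\qquad\text{as }\sigma\to0.$$

**Theorem 3 (Sharp Exponents).** *Let $k=\infty$.*

*(a) If $1<\kappa\le2$, then*
$$2e^{-\pi^2/\log\kappa}\le\lambda\le10^5e^{-\pi^2/\log\kappa}.$$

*(b) For every $\kappa>1$,*
$$\frac{\kappa-1}{4\sqrt\kappa}\le e^\lambda\le\frac{\kappa+1}{2\sqrt\kappa}.$$

The proof is in Appendix D.

**Theorem 4 (GMFL Selects the Masks).** *Fix a finite $k$, a quadratic population, a chain with $m\ge1$, integers $0<n_1<\dots<n_m<n$, and $\xi>0$. One can add decoupled coordinates, on which every client has loss $\mu x^2/(4m)$, and split all coordinates into $n$ equal blocks, so that the following holds.*

*There is a starting point within $\xi$ of the minimizer such that, for all sufficiently large $E$, GMFL with $n_j$ frozen blocks after refresh $j$:*

1. *produces the given chain on the original coordinates;*
2. *freezes only blocks whose update magnitude is at most $\xi$;*
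3. *is within $\xi$ of $\theta^{(m)}$ on the original coordinates after $(m+1)E$ rounds.*

*Without freezing, FedAvg on the enlarged population still converges to within $\zeta_*/\mu$ of the minimizer.*

The proof is in Appendix E. The added coordinates raise the condition number bound to $2m\kappa$, but add no heterogeneity.

**Theorem 5 (Stability with the Offset).** *Consider smooth strongly convex clients as in Section 4.1, a finite $k$, and any nested masks with first refresh in round $t_1\ge1$. The method of Section 4.2 satisfies $\|u_{t+1}\|\le q\|u_t\|$ for all $t$. For every $t\ge t_1$,*
$$\|\theta_t-\theta^*\|\le\frac{\zeta_*}\mu+\frac{2q^{t_1}}{1-q}\|u_0\|.$$

The proof is in Appendix F.

## 6 Worked Example

We report no training experiments. Instead we solve exactly an instance that repeats the example of Section 3.

**Setup.** Let $k=\infty$, $K=(\kappa-1)/(2\sqrt\kappa)$ and $\tilde c=\mu L/c$. On coordinates $x_0,\dots,x_m$, define
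$$\psi_j=\tfrac c2x_{j-1}^2+\tfrac{\tilde c}2(x_j-Kx_{j-1})^2,\qquad 1\le j\le m,$$
$$F_1=\sum_{j\text{ odd}}\psi_j,\qquad F_2=\tfrac{\tilde c}2(x_0-1)^2+\sum_{j\text{ even}}\psi_j.$$
Add $\frac c2x_m^2$ to the loss that does not yet contain $x_m$. The clients have equal weight, and $S_j=\{j,\dots,m\}$.

The Hessian of $\psi_j$ has trace $L+\mu$ and determinant $\mu L$, so both clients have spectrum in $[\mu,L]$. Their minimizers are $0$ and $(1,0,\dots,0)$. Moreover, $\|\theta^*\|\le\tilde c/(2\mu)\le1$ and $\zeta_*=\|\nabla F_1(\theta^*)\|\le L$.

**Results.** Stage $0$ gives $x_0=1/2$. In stage $j\ge1$, the owner of $\psi_j$ returns $x_j=Kx_{j-1}$, and the other client returns $x_j=0$. Hence
$$x_m=\tfrac12(K/2)^m,\qquad \mathcal A_m\ge\frac{\frac12(K/2)^m-1}{\kappa}.\tag{1}$$
For $\kappa=100$ the values are:

| Refreshes $m$ | 0 | 1 | 5 | 10 |
|---|---|---|---|---|
| $x_m$ (rounded) | 0.5 | 1.24 | 46.4 | 4312 |

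Unfrozen FedAvg remains at $(1/2,0,\dots,0)$. By (2) below, the fixed points converge as $k\to\infty$. Each table entry is therefore approached with finitely many local steps, where Theorem 4 applies.

## 7 Conclusion

A vanishing global update does not certify that a layer can be frozen safely. With two or more local steps, repeated freezing can amplify client drift exponentially, even for quadratic losses. Good conditioning delays this effect for exponentially many refreshes, while poor conditioning allows a factor of order $\sqrt\kappa$ at each one. Recalibrating the server update at every refresh prevents the amplification.

## 8 Limitation

The lower bounds are worst-case results and do not show that the effect occurs in LLM training. We treat blocks abstractly and do not model the bilinear LoRA loss, AdamW or client sampling. The dimension in Theorem 1 and the period in Theorem 4 depend on $m$, and we do not estimate them. For finite $k$, the constants in the exponents of Theorems 1 and 2 differ. Theorem 5 guarantees stability, but not further progress after the first refresh.

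## References

Anonymous. GMFL: Efficient global masking for federated LLM fine-tuning. ACL submission.

J. R. Angelos, C. C. Cowen, and S. K. Narayan. 1992. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.*, 170:117–135.

A. Böttcher and B. Silbermann. 2006. *Analysis of Toeplitz Operators*, 2nd edition. Springer.

A. Brock et al. 2017. FreezeOut: Accelerate training by progressively freezing layers. Preprint.

Z. Charles and J. Konečný. 2021. Convergence and accuracy trade-offs in federated learning and meta-learning. In *AISTATS*.

C. Chen et al. 2021. Communication-efficient federated learning with adaptive parameter freezing. In *ICDCS*.

J. Du, Z. Li, Y. Feng, and L. Feng. 2026. FedFrozen: Two-stage federated optimization via attention kernel freezing. arXiv:2605.06446.

A. Edelman and W. F. Mascarenhas. 1995. On Parlett's matrix norm inequality for the Cholesky decomposition. *Numer. Linear Algebra Appl.*, 2.

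R. Johnson and T. Zhang. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*.

S. P. Karimireddy et al. 2020. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*.

D. Kazantsev et al. 2026. Frozen FjORD: Faster federated learning via staged frozen ordered dropout. arXiv:2612.24288.

S. Kwapień and A. Pełczyński. 1970. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34.

H. B. McMahan et al. 2017. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*.

R. Pathak and M. J. Wainwright. 2020. FedSplit: An algorithmic framework for fast federated optimization. arXiv:2005.05238.

H. Wang et al. 2024. Why go full? Elevating federated learning through partial network updates. arXiv:2410.11559.

M. Wang. 2026. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057.

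## A The Local Filter

Throughout the appendices, translate so that $\theta^*=0$. A quadratic client has gradient $H_i\theta+g_i$, with $\sum_ip_ig_i=0$ and $\|g_i\|\le\zeta_*$.

Put $\phi(x)=(1-(1-\eta x)^k)/x$, or $\phi(x)=1/x$ if $k=\infty$. Local training changes the active coordinates by $-\phi(H_{i,SS})(H_i\theta+g_i)_S$. A fixed point is therefore characterized by
$$\sum_ip_i\,\phi(H_{i,SS})(H_i\theta+g_i)_S=0.\tag{2}$$

Since $(1-\eta c+\eta cw)^k=\mathbb E\,w^Z$, we have
$$\phi(c(1-w))=\phi(c)\,\alpha(w),\qquad \alpha(w)=\sum_{n\ge0}a_nw^n,\qquad a_n=\frac{\Pr[Z>n]}{\Pr[Z>0]}.$$
For $k=\infty$, the first two identities hold with all $a_n=1$. The binomial distribution is log-concave, and so is its sequence of tail probabilities. Thus
$$a_0=1,\qquad a_1=\epsilon,\qquad 0\le a_{n+1}\le\epsilon a_n.\tag{3}$$

To estimate $\epsilon$, view $Z$ as a count of successes and condition on the time of the first one. At most $k-1$ trials remain. With conditional probability at least $1/2$, at least $(k-1)/2$ remain. Hence
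$$\tfrac12\big(1-e^{-(k-1)\eta c/2}\big)\le\epsilon\le\min\{1,(k-1)\eta c\}.$$

## B Proof of Theorem 1

We construct an infinite instance in which each stage is a shifted and enlarged copy of the preceding one, and then truncate it.

**The Instance.** On complex $\ell^2(\mathbb Z)$, let $J$ be the operator that multiplies $\sum_j\theta_je^{ij\omega}$ by $\operatorname{sign}\omega$, for $\omega\in(-\pi,\pi)$. It is self-adjoint, has norm one and commutes with shifts. Let $P$ project onto the indices $j\ge0$, and let $A$ be the compression of $J$ to those indices.

For $r\in(0,1)$, define
$$y_j=r^{-j}\,\mathbf 1[j<0],\qquad b=PJy,\qquad \ell=\log\frac{1+r}{1-r}.$$
For $0<\delta'\le\delta$, take two equally weighted clients on the indices $j\ge0$, with
$$\nabla F_\pm(\theta)=c\,[\theta\pm\delta'(A\theta+b)]=c\,[\theta\pm\delta'PJ(y+\theta)].\tag{4}$$
Their Hessians have spectrum in $[\mu,L]$, and their average loss is minimized at $0$. Let $S_j=\{j,j+1,\dots\}$.

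**Lemma 1.** *For real $|t|<1$,*
$$\cos\Big(\frac\ell\pi\operatorname{artanh}t\Big)=1-\sum_{n\ge1}t^{2n}(A^{2n-1}b)_0.$$

*Proof.* On the unit disk, define
$$f_t(z)=\exp\Big(-\frac i\pi\operatorname{artanh}(t)\log\frac{1+z}{1-z}\Big).$$
Both $f_t$ and $1/f_t$ are bounded and analytic, and $f_t(0)=1$. On the circle, $(1+z)/(1-z)$ has argument $\frac\pi2\operatorname{sign}\omega$. Therefore
$$\sqrt{1-t^2}\,|f_t(e^{i\omega})|^2=1+t\operatorname{sign}\omega.$$
If $U$ is convolution with the Taylor coefficients of $f_t$, this says $I+tJ=\sqrt{1-t^2}\,U^*U$.

Minimize $\langle y+x,(I+tJ)(y+x)\rangle$ over $x$ supported on $j\ge0$. The first-order condition gives $x=-t(I+tA)^{-1}b$. On the other hand, $U$ maps the sequences supported on $j\ge0$ onto themselves. The minimizer must therefore satisfy $PU(y+x)=0$. Coordinate zero of this equation is $x_0+f_t(r)-1=0$. Thus
$$1+t\big((I+tA)^{-1}b\big)_0=\exp\Big(-\frac{i\ell}\pi\operatorname{artanh}t\Big).$$
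Expand in $t$ and take even parts. ∎

**The First Stage.** With $W=\delta'A$, equation (2) for $x=\theta^{(0)}$ becomes
$$\big[(I+W)\alpha(-W)+(I-W)\alpha(W)\big]x=\delta'\big[\alpha(W)-\alpha(-W)\big]b.$$
Its solution is $x=\sum_{n\ge1}h_n\delta'^{\,2n}A^{2n-1}b$, where
$$\sum_{n\ge1}h_nw^{2n}=\frac{\sum_{n\ge1}a_{2n-1}w^{2n}}{1-\sum_{n\ge1}(a_{2n-1}-a_{2n})w^{2n}}.$$
The denominator has no zero in $|w|<1$, because the differences are nonnegative and sum to at most one. Comparing coefficients gives
$$h_n=a_{2n-1}+\sum_{j=1}^{n-1}(a_{2j-1}-a_{2j})h_{n-j}.$$

In particular, $h_1=\epsilon$ and $h_n\ge0$. We claim that $h_n\le\epsilon^n$. By induction and (3), term $j$ of the sum is at most
$$a_{2j-1}\epsilon^{n-j}-a_{2j+1}\epsilon^{n-j-1}.$$
These bounds telescope to $\epsilon^n-a_{2n-1}$, which proves the claim.

Write $\cos(\frac\ell\pi\operatorname{artanh}t)=1+\sum_{n\ge1}\beta_n(\ell)t^{2n}$. Lemma 1 gives
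$$1-x_0=\Psi(\ell):=1+\sum_{n\ge1}h_n\delta'^{\,2n}\beta_n(\ell).\tag{5}$$

**A Zero of $\Psi$.** Choose $\delta'=s/\sqrt\epsilon\le\delta$. The Taylor coefficients of $\operatorname{artanh}$ are nonnegative. So $|\beta_n(\ell)|$ is at most the coefficient of $t^{2n}$ in $\cosh(\frac\ell\pi\operatorname{artanh}t)$. This shows that $\Psi$ is continuous, and clearly $\Psi(0)=1$.

We have $\beta_1=-\ell^2/(2\pi^2)$, so at $\ell=2\pi/s$ the term $n=1$ in (5) equals $-2$. The later terms sum to at most $\cosh(2\operatorname{artanh}(s)/s)-3$. Since $s\le1/4$,
$$\Psi(2\pi/s)\le\cosh\Big(\frac{2\operatorname{artanh}s}s\Big)-4\le\cosh(2.05)-4<0.$$
Fix a zero $\ell\in(0,2\pi/s)$ of $\Psi$. Then $x_0=1$, and $\gamma:=1/r=\coth(\ell/2)\ge\coth(\pi/s)$.

**Repetition.** Suppose the frozen coordinates satisfy $\theta_l=\gamma^l$ for $0\le l<j$. Together with $y$, they form a shift of $\gamma^jy$. By (4), stage $j$ is then a shift of stage $0$ scaled by $\gamma^j$. Hence $\theta_j=\gamma^j$. By induction,
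$$\|\theta^{(m)}\|^2\ge\frac{\gamma^{2m+2}-1}{\gamma^2-1},\qquad \zeta_*\le c\delta\|y\|=\frac{L-\mu}{2\sqrt{\gamma^2-1}}.\tag{6}$$

**Finite Dimension.** Compress $A$ and $b$ to the indices $0,\dots,d$. The spectral bounds, the minimizer $0$ and the bound on $\zeta_*$ are preserved. Also $\zeta_*>0$, because $b_0=-i\ell/\pi\ne0$ by the proof of Lemma 1.

In each stage, the fixed point is the above power series in the compressed operator, applied to a vector that depends affinely on the frozen coordinates. As $d\to\infty$, the compressions converge strongly and have norm at most one. Induction over the $m+1$ stages shows that their fixed points converge to those of the infinite instance.

Identifying $\mathbb C$ with $\mathbb R^2$ gives real quadratic clients. The bound on $\mathcal A_m$ now follows from (6). Finally, $\log\coth(\pi/s)\ge2e^{-2\pi/s}$. ∎

## C Proof of Theorem 2

### C.1 Part (a)

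Smoothness and strong convexity give $\|\nabla F_i(z)-cz\|\le c\delta\|z\|+\zeta_*$. Write $z=(x,y)$, with $y$ frozen. Put $K=\delta\Gamma$, so that $1+K^2=\Gamma^2$, and let $\varrho=K\|y\|+\zeta_*/\mu$.

If $\|x\|\le\varrho$, then $\|z\|\le\Gamma\|y\|+\zeta_*/\mu$. One local step therefore produces an active part of norm at most
$$(1-\eta c)\varrho+\eta\big(c\delta\Gamma\|y\|+(c\delta+\mu)\zeta_*/\mu\big)=\varrho,$$
where we used $c\delta+\mu=c$.

The ball $\|x\|\le\varrho$ is closed and convex. It is thus preserved by $\mathcal T_S$, including when $k=\infty$, and it contains the fixed point. Consequently,
$$\|\theta^{(0)}\|\le\zeta_*/\mu,\qquad \|\theta^{(j)}\|\le\Gamma\|\theta^{(j-1)}\|+\zeta_*/\mu.\tag{7}$$
Iterating proves (a).

### C.2 Part (b)

Rescale so that $c=1$. Then $2/3\le\mu\le1$. We show that any $n$ consecutive stages with $\nu:=\lceil\log_2(n+1)\rceil\le1/(8\sigma)$ satisfy
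$$\|\text{output}\|\le2\|\text{input}\|+\zeta_*/\mu.\tag{8}$$

Number these stages $1,\dots,n$. Let $z_j$ be their fixed points, and let $\theta=z_n$. Let $P_0$ project onto the coordinates frozen in stage $1$. For $j\ge1$, let $P_j$ project onto those last trained in stage $j$. The mask of stage $j$ is $M_j=\sum_{l\ge j}P_l$.

**A Norm on Families.** For a family $X=(X_j)_{j=1}^n$ of matrices or vectors, define
$$\|X\|_\star=\inf\Big\{\sum_a\|Y_a\|\;:\;X_j=\sum_a\chi_a(j)Y_a,\ \ |\chi_a(j)|\le1\Big\}.$$
This norm is submultiplicative under termwise products, and it agrees with the usual norm on constant families. Since $\|\sum_j\chi_a(j)P_j\|\le1$,
$$\Big\|\sum_{j=1}^nP_jX_j\Big\|\le\|X\|_\star.\tag{9}$$

We also have $\|M\|_\star\le\nu$ and $\|I-M\|_\star\le\nu$. To see this, use the Rademacher–Menshov decomposition: split $\mathbf 1[l>j]$ according to the highest binary digit at which $l$ and $j$ differ. Each of the $\nu$ terms is a condition on that digit of $l$, times a condition on that digit of $j$, times the indicator that their higher digits agree.

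The last indicator is the expected product of two random signs, indexed independently by the possible strings of higher digits. Each term is therefore an average of products $\chi(j)\chi'(l)$ with factors bounded by one. Summing against $P_l$ gives both bounds.

**Removing the First-Order Term.** Suppress the stage index. Put
$$G_i=I-H_i,\qquad \bar H=\sum_ip_iH_i,\qquad \Delta_i=H_i-\bar H,$$
so that $\|G_i\|\le\delta$ and $\|\Delta_i\|\le2\delta$. Padded with zeros, $\phi(H_{i,SS})/\phi(1)$ equals $M+MN_iM$, where
$$N_i=\sum_{l\ge1}a_lG_i(MG_i)^{l-1}.$$
By (3) and $\epsilon\delta\nu\le\sigma\nu\le1/8$, we have $\|N_i\|_\star\le\frac87\epsilon\delta$.

Let $\bar N=\sum_ip_iN_i$. Since $\sum_ip_i\Delta_i=0$ and $\sum_ip_ig_i=0$, equation (2) reads
$$(I+M\bar N)M\bar Hz=-M\sum_ip_iN_iM(\Delta_iz+g_i).$$
Using $(I+M\bar N)^{-1}M=M(I+\bar NM)^{-1}$, we obtain
$$M\bar Hz=M\sum_ip_iR_i(\Delta_iz+g_i),\qquad R_i=-(I+\bar NM)^{-1}N_iM.\tag{10}$$
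A Neumann series gives $\|R_i\|_\star\le\frac43\epsilon\delta\nu\le\frac16$.

**Changing Variables.** Factor $\bar H=V^\top V$ with $V$ block lower triangular. Then $\|V^{-1}\|^2\le3/2$ and $\|V\|\|V^{-1}\|\le\sqrt2$. Triangularity gives $MV^{-\top}M=MV^{-\top}$.

Multiply (10) by $MV^{-\top}$ and put $w_j=Vz_j$. The result is
$$M_jw_j=M_jv_j,\qquad v_j:=Q_jw_j+f_j,$$
where
$$Q=V^{-\top}\sum_ip_iR_i\Delta_iV^{-1},\qquad f=V^{-\top}\sum_ip_iR_ig_i.$$
These satisfy $\|Q\|_\star\le4\sigma^2\nu\le1/(16\nu)$ and $\|f\|_\star\le\zeta_*/4$.

**Collecting the Stages.** Let $w=V\theta$. The vectors $z_j$ and $\theta$ agree on blocks $0,\dots,j$. Since $V$ is lower triangular, so do $w_j$ and $w$. Hence
$$w_j=(I-M_j)w+M_jv_j,\qquad P_jw=P_jv_j.$$
The first identity gives $v=(I-QM)^{-1}[Q(I-M)w+f]$, so
$$\|v\|_\star\le\frac{\|w\|+4\zeta_*}{15}.$$
The second identity and (9) give $\|w\|\le\|P_0w\|+\|v\|_\star$. Therefore
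$$\|\theta\|\le\tfrac{15}{14}\sqrt2\,\|P_0\theta\|+\tfrac27\sqrt{3/2}\,\zeta_*.$$
The input agrees with $\theta$ on block $0$, so (8) follows.

For a single stage, (8) follows from (7) without any condition on $\sigma$. We may thus use groups of
$$n_0=\max\{1,\,2^{\lfloor1/(8\sigma)\rfloor}-1\}\ge\tfrac14\,2^{1/(8\sigma)}$$
stages. Iterating (8) gives the bound on $\mathcal A_m$, and $\lambda\le(\log2)/n_0$. ∎

## D Proof of Theorem 3

Part (b) follows from (1), Theorem 2(a) and $\lambda\ge0$.

For the lower bound in (a), take $\delta'=\delta$ in Appendix B. All $h_n$ equal one and $\operatorname{artanh}\delta=\frac12\log\kappa$. Thus
$$\Psi(\ell)=\cos\Big(\frac{\ell\log\kappa}{2\pi}\Big),$$
which vanishes at $\ell=\pi^2/\log\kappa$. The rest of that proof gives $\lambda\ge\log\coth(\ell/2)\ge2e^{-\ell}$. It remains to prove the upper bound.

**Averaged Cholesky Factors.** Put $\tau=\frac12\log\kappa$, and rescale the spectra to lie in $[e^{-\tau},e^\tau]$. Order the blocks $0,\dots,m$ by the last stage in which they are trained, with projections $P_j$.

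Write $H_i=U_i^\top D_iU_i$, with $U_i$ unit block lower triangular and $D_i$ block diagonal. The blocks of $D_i$ are Schur complements in principal submatrices of $H_i$, so their spectra also lie in $[e^{-\tau},e^\tau]$. It follows that $\|U_i^{\pm1}\|\le e^\tau$.

Let $\theta_i^*$ minimize $F_i$, so that $\|\theta_i^*\|\le\zeta_*/\mu$. In stage $j$, client $i$ sets blocks $j,\dots,m$ of $U_i(z-\theta_i^*)$ to zero. Averaging block $j$ over the clients, for each $j$, gives
$$\bar U\theta^{(m)}=\sum_ip_iU_i\theta_i^*,\qquad \bar U=\sum_ip_iU_i.\tag{11}$$

**Damping.** For $0<r<1$, put $W=\sum_jr^jP_j$ and $X^{[r]}=WXW^{-1}$. Put also $\Omega_\omega=\sum_je^{ij\omega}P_j$.

If $X$ is block lower triangular, then $X^{[r]}$ is the average of $\Omega_\omega X\Omega_\omega^*$ against the Poisson kernel. Hence $\|X^{[r]}\|\le\|X\|$. For any matrix $Y$, its strictly block lower part satisfies
$$\operatorname{Low}(Y)^{[r]}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{re^{-i\omega}}{1-re^{-i\omega}}\,\Omega_\omega Y\Omega_\omega^*\,d\omega.$$
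The kernel has modulus at most $\min\{(1-r)^{-1},(2\sin(|\omega|/2))^{-1}\}$. Splitting the integral at $|\omega|=1-r$ gives
$$\|\operatorname{Low}(Y)^{[r]}\|\le\frac{\|Y\|}\pi\log\frac{4e}{1-r}.\tag{12}$$

**Bounding the Rotation.** Fix a client with Hessian $H$. For $0\le t\le1$, factor $H^t=U^\top DU$ as above, so that $U(0)=I$. The matrix $X=\dot UU^{-1}$ is strictly block lower triangular. Differentiating the factorization gives
$$X^\top D+\dot D+DX=D^{1/2}YD^{1/2},\qquad Y=O(\log H)O^\top,$$
where $O=D^{-1/2}U^{-\top}H^{t/2}$ is orthogonal. Thus
$$X=\operatorname{Low}(D^{-1/2}YD^{1/2}),\qquad \|D^{-1/2}YD^{1/2}\|\le\tau e^\tau.$$

For $v\ne0$, the path $v(t)=U(t)^{[r]}v$ solves $\dot v=X^{[r]}v$. Its direction moves at speed at most $\|X^{[r]}\|$. By (12), the angle between $v$ and $U_i^{[r]}v$ is at most
$$\vartheta=\frac{\tau e^\tau}\pi\log\frac{4e}{1-r}.$$

Choose $1-r=4e^{10}e^{-\pi^2/\log\kappa}$. This is below $0.06$ when $\kappa\le2$. Then
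$$\vartheta=e^\tau\Big(\frac\pi2-\frac{9\tau}\pi\Big)\le\frac\pi2-\tau,$$
because $e^{-\tau}\ge1-\tau$ and $9/\pi>1+\pi/2$.

**Inverting the Average.** Damping does not increase the norm of $U_i^{-1}$, so $\|U_i^{[r]}v\|\ge e^{-\tau}\|v\|$. With the angle bound, this gives
$$\langle v,U_i^{[r]}v\rangle\ge e^{-\tau}\sin(\tau)\|v\|^2.$$
The inequality is preserved by averaging over clients. Undoing the damping gives $\|\bar U^{-1}\|\le r^{-m}e^\tau/\sin\tau$.

By (11), $\mathcal A_m\le r^{-m}\kappa/\sin\tau$. Therefore
$$\lambda\le-\log r\le\frac{1-r}{0.94}\le10^5e^{-\pi^2/\log\kappa}.\qquad∎$$

## E Proof of Theorem 4

Place the coordinates of $S_{j-1}\setminus S_j$ in block $n_j$, and those of $S_m$ in block $n$. Give every block one added coordinate, called its clock. Pad the blocks to equal size with further added coordinates.

Start the original coordinates at their minimizer, the padding at zero, and the clock of block $l$ at $l\xi_0$. Choose $\xi_0>0$ so that the clock vector has norm at most $\xi$. First impose the masks that freeze blocks $1,\dots,n_j$ after $jE$ rounds.

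**Original Coordinates.** Each round contracts by $q$, and each stage's fixed point is an affine function of its frozen coordinates. By induction, the distance to $\theta^{(j)}$ after $(j+1)E$ rounds is $O(q^E)$. The last update of each period is also $O(q^E)$. The implied constants do not depend on $E$.

**Clocks.** An active clock contracts by $q_0=(1-\eta\mu/(2m))^k$ per round, and
$$q_0^m\ge(1-\eta\mu/2)^k>q.$$
Just before refresh $j$, active clock $l$ moves by $l\xi_0(1-q_0)q_0^{jE-1}$. Consecutive active clocks therefore differ in update magnitude by at least $\xi_0(1-q_0)q_0^{mE}$.

For large $E$, this gap exceeds the $O(q^E)$ contribution of the original coordinates. The active blocks then have positive magnitudes that increase strictly with $l$, while the frozen blocks have magnitude zero. By induction over the refreshes, GMFL selects exactly the imposed masks.

All magnitudes at the refreshes tend to zero as $E\to\infty$, which completes claims 1–3. Without freezing, the added coordinates converge to zero, and (7) applies to the original ones. ∎

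## F Proof of Theorem 5

Let $S$ and $o$ be the mask and offset in force after round $t$, including any refresh in that round. The offset is supported on $S$, and $\theta_{t+1}=\mathcal T_S(\theta_t)+o$.

Before any new masking, the next update is
$$\mathcal T_S(\theta_{t+1})+o-\theta_{t+1}=\mathcal T_S(\theta_{t+1})-\mathcal T_S(\theta_t).$$
The two arguments agree outside $S$, so this vector has norm at most $q\|u_t\|$. A refresh only sets some of its coordinates to zero. Hence $\|u_{t+1}\|\le q\|u_t\|$, and for $t\ge t_1$,
$$\|\theta_t-\theta_{t_1}\|\le\frac{q^{t_1}\|u_0\|}{1-q}.$$

The first $t_1$ rounds are ordinary FedAvg, so contraction gives the same bound for $\|\theta_{t_1}-\theta^{(0)}\|$. Adding $\|\theta^{(0)}-\theta^*\|\le\zeta_*/\mu$ from (7) proves the theorem. ∎
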